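# MINIMAX ESTIMATION OF THE DIRECTION IN HIGH-DIMENSIONAL SPARSE REGRESSION UNDER FOURTH MOMENTS AND AT THE OPTIMAL SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Sauvenier and Van Bellegem (2026) estimate the direction of an $s$-sparse regression parameter at the rate $(s\log(p/s)/n)^{1/2}$, given sub-Gaussian data and a consistent initial vector. We attain this rate in polynomial time under a mixed fourth-moment condition, with no initial vector and no condition on the sparse eigenvalues of the sample Gram matrix. Once $n\gtrsim s\log p$, the error is proportional to the noise level. Lower bounds show that the rate, its dependence on the confidence level, and the sample size are all optimal. As a consequence, $O(s\log p)$ random evaluations suffice for stable sparse recovery in every bounded orthonormal system, including Fourier systems in any dimension.

## 1. INTRODUCTION

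We observe $n$ independent and identically distributed (i.i.d.) pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ from the linear model

$$Y_i=X_i^\top\beta+U_i,\qquad \mathbb E(X_iU_i)=0,\qquad \|\beta\|_0\le s. \tag{1}$$

The dimension $p$ may exceed $n$, and the target is the direction $\phi^\star=\beta/\|\beta\|_2$.

Sauvenier and Van Bellegem (2026), hereafter SVB, identify $\phi^\star$ as a generalized eigenvector and estimate it by a variant of the RIFLE algorithm of Tan et al. (2018). Their main bound (their Theorem 2) requires the sample moment matrices to be accurate uniformly over sparse vectors, and the initial vector to be close to $\phi^\star$. For sub-Gaussian data it gives the rate $(s\log(p/s)/n)^{1/2}$ (their Proposition 1). The bound does not vanish with the noise.

This article makes two contributions. The first is an estimator that needs neither requirement. Suppose that $\mathbb E(X_1X_1^\top)$ is well conditioned and that

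$$\mathbb E\big[X_{1j}^2(X_1^\top v)^2\big]\le K\|v\|_2^2,\qquad \mathbb E\big[X_{1j}^2U_1^2\big]\le\sigma^2\qquad\text{for all } j,\ v. \tag{2}$$

If $n\gtrsim Ks\log(ep/\delta)$, then with probability at least $1-\delta$,

$$\|\hat\phi-\phi^\star\|_2\lesssim\frac{\sigma}{\|\beta\|_2}\sqrt{\frac{s\log(ep/(s\delta))}{n}}. \tag{3}$$

The bound persists down to $n\asymp Ks\log(ep/(s\delta))$, with an added term $e^{-cn/(Ks)}$. The second contribution is a set of matching lower bounds, for the rate (3), for both sample sizes, and for the exponential term.

Most analyses of model (1) control the sample Gram matrix on all sparse vectors at once. For Gaussian designs this gives the minimax rate and, in the isotropic case, its constant (Raskutti, Wainwright, and Yu, 2011; Bellec, Lecué, and Tsybakov, 2018; Guo et al., 2024). Extensions to heavy tails rely on a small-ball or norm-equivalence condition (Oliveira, 2016; Lecué and Mendelson, 2017; Lugosi and Mendelson, 2019). Bounded covariates need not satisfy such a condition with a dimension-free constant. For them, uniform control is available from order $s\log^2 s\log p$ observations (Haviv and Regev, 2016; Brugiapaglia et al., 2021).

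That route cannot reach $s\log p$. When $s$ and $p/s$ exceed a power of $\log p$, a randomly subsampled Hadamard matrix has an $s$-sparse vector in its kernel unless it has order $s\log s\log(p/s)$ rows (Błasiok et al., 2019). Our theorem therefore covers designs on which the hypotheses of SVB, and restricted eigenvalue conditions, fail.

Other work exploits the fact that $\beta$ is fixed. For bounded covariates, Candès and Plan (2011) prove noiseless recovery by basis pursuit from $O(s\log p)$ observations; see also Kueng and Gross (2014). At that sample size, their bound under Gaussian noise loses a polylogarithmic factor. With only four moments, basis pursuit can itself fail (Lecué and Mendelson, 2017). Methods based on fresh batches tolerate weaker conditions, but spend order $s\log p$ observations each time they halve the error (Liu, Li, and Caramanis, 2019; Juditsky, Kulunchakov, and Tsyntseus, 2023). Their remainder is thus $e^{-cn/(s\log p)}$, and their sample size grows with the signal-to-noise ratio.

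The same gap appears in the sparse Fourier transform. Indyk and Kapralov (2014) use $O(s\log p)$ structured samples in fixed dimension. In arbitrary dimension, the best bound we know is $O(s\log s\log p)$, due to Nakos, Song, and Wang (2019). Corollary 2 removes the factor $\log s$.

Our algorithm uses batches of order $s$ observations, which are too small to select variables. It accumulates evidence on each variable across batches, although the residual keeps changing. With constant probability, a round either contracts the error or adds order $s$ units of evidence to relevant variables not yet selected. Those variables can absorb only $O(s\log(ep/s))$ units. The cost of selection is therefore added to the cost of contraction, whereas earlier batch methods multiply the two.

Several ingredients are borrowed. Medians of means go back to Nemirovsky and Yudin (1983). Devroye et al. (2016) combine them over several block counts, and Liu et al. (2019) apply them to gradient coordinates. Small fresh batches appear, as a proof device, in the golfing scheme of Gross (2011) and Candès and Plan (2011). Our potential function resembles the mixture statistic of Xie and Siegmund (2013). Reusing a sample by confining the iterates to a small deterministic family is an idea of Nakos et al. (2019), who use randomly shifted grids. The lower bounds adapt the Dirac comb example of Candès, Romberg, and Tao (2006).

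Section 2 states the assumptions. Section 3 presents the estimator and the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. IDENTIFICATION AND MOMENT CONDITIONS

Write $\Sigma_X=\mathbb E(X_1X_1^\top)$ and $\Sigma_{XY}=\mathbb E(X_1Y_1)$, and let $1\le s\le p$.

**ASSUMPTION 1.** *The eigenvalues of $\Sigma_X$ lie in $[1/\kappa,1]$.*

**ASSUMPTION 2.** *Condition (2) holds with $K\ge1$ and $\sigma\ge0$.*

The upper bound in Assumption 1 is a normalization, which replaces the step-size restriction of SVB. By their Theorem 1, $\phi^\star$ spans the leading generalized eigenspace of $(\Sigma_{XY}\Sigma_{XY}^\top,\Sigma_X)$.

**Example 1.** The first inequality in (2) holds if $\mathbb E(X_1^\top v)^4\le K\|v\|_2^4$ for all $v$, by the Cauchy–Schwarz inequality. This covers sub-Gaussian vectors, and also covariates with no moment beyond the fourth. It holds as well if $\max_jX_{1j}^2\le K$, whatever the dependence between coordinates.

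The proofs use (2) only for $O(s)$-sparse $v$. If the coordinates are merely sub-Gaussian one at a time, splitting the expectation at $X_{1j}^2\asymp\log(es)$ gives $K=O(\log(es))$ for such $v$.

For $x\in\mathbb R^p$, let $x_A$ agree with $x$ on $A$ and vanish elsewhere. Let $\mathrm{Truncate}_s(x)$ keep the $s$ entries of largest magnitude. As this is a nearest $s$-sparse vector to $x$,

$$\|\mathrm{Truncate}_s(x)-\beta\|_2\le2\|x-\beta\|_2. \tag{4}$$

To allow approximate sparsity, we drop the orthogonality in (1). From now on $\beta$ is *any* fixed $s$-sparse vector, $U_i=Y_i-X_i^\top\beta$, and

$$\nu=\mathbb E(X_1U_1),\qquad \omega=\|\mathrm{Truncate}_s(\nu)\|_2 .$$

Then $\omega=0$ in model (1), and in general $\omega\le\|\Sigma_X^{-1}\Sigma_{XY}-\beta\|_2$. Note that $\|\nu_A\|_2^2\le\lceil |A|/s\rceil\omega^2$.

For $b\in\mathbb R^p$, define

$$Z_i(b)=X_i(Y_i-X_i^\top b),\qquad h(b)=\Sigma_X(\beta-b),\qquad R(b)=(\beta-b)^\top\Sigma_X(\beta-b).$$

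Let $\bar Z(b)$ denote the average of $Z_i(b)$ over a batch. Up to scale, a RIFLE step from $\phi$ moves the least squares multiple $b$ of $\phi$ along $\bar Z(b)$. We use the same field and normalize only at the end. The assumptions give

$$g(b):=\mathbb EZ_1(b)=h(b)+\nu,\qquad \|h(b)\|_2^2\le R(b),\qquad \mathbb EZ_{1j}(b)^2\le V(b):=2K\kappa R(b)+2\sigma^2. \tag{5}$$

## 3. ESTIMATION UNDER SPARSITY

Throughout, $c,C,C_0,C_1,\dots$ are positive constants that depend only on $\kappa$. Set

$$D=\lceil1025\kappa^2\rceil,\qquad N_\star=\lceil D^5Ks\rceil .$$

We first define the evidence that a batch of size $N$ provides at a point $b$. For each power of two $l\le N$, including $l=1$, form $l$ disjoint blocks of size $\lfloor N/l\rfloor$. Average $Z_{ij}(b)$ within each block, and let $m_{j,l}$ be the $\lceil l/2\rceil$-th largest absolute value of these averages. The *score* of variable $j$ at scale $u>0$ is

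$$\xi_j(u)=\max\{l:\ m_{j,l}\ge u\sqrt l\},\qquad \max\emptyset=0 .$$

The vector $\xi(u)$ is coordinatewise nonincreasing in $u$, takes finitely many values, and vanishes for large $u$.

The appropriate scale depends on the unknown error $R(b)$. We take the largest scores that respect a budget, measured by

$$F_t(\Lambda)=\sum_{j=1}^pf(\Lambda_j-L-t/D),\qquad f(x)=\log(1+e^x).$$

**ALGORITHM 1. Scored flow.**

**Input:** an $s$-sparse vector $b_0$; integers $L$ and $N$; $2DL$ disjoint batches of size $N$.

**START**

1. Set $\Lambda^0=0\in\mathbb R^p$ and $T=DL$.
2. For $t=0,\dots,T-1$:

   (a) On an unused batch, compute the scores at $b_t$. Let $\xi^t$ be the largest of the vectors $\xi(u)$ that satisfy
   $$F_{t+1}(\Lambda^t+\xi(u))\le F_t(\Lambda^t)+Ds. \tag{6}$$
   (b) Set $\Lambda^{t+1}=\Lambda^t+\xi^t$ and $A_{t+1}=\operatorname{supp}(b_0)\cup\{j:\Lambda^{t+1}_j\ge3L\}$.

   (c) On another unused batch, compute $b_{t+1}=b_t+\bar Z(b_t)_{A_{t+1}}$.
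3. Let $\bar b$ be the coordinatewise median of $b_0,\dots,b_{T-1}$.

**END**

**Output:** $\mathrm{Truncate}_s(\bar b)$.

The zero vector always satisfies (6), and $\xi^t$ is found by bisection among the numbers $m_{j,l}/\sqrt l$. Up to logarithmic factors, the cost is $p$ operations per observation.

The next algorithm removes the dependence on the size of $\beta$. Let $\mathrm{LS}_i(A)$ be the minimum-norm least squares coefficient on the variables in $A$, computed on sample $i$ and padded with zeros.

**ALGORITHM 2. Selection by gaps.**

**Input:** three disjoint samples of size $m$; an integer $L'$.

**START**

1. Set $A=\emptyset$.
2. While $|A|<s$:

   (a) Run Algorithm 1 from $\mathrm{LS}_1(A)$ with parameters $(L',N_\star)$, always on the same batches of sample 2. Call the result $\tilde b(A)$.

   (b) If $\tilde b(A)$ vanishes outside $A$, leave the loop.

   (c) List its nonzero magnitudes outside $A$ as $x_1\ge\dots\ge x_d$, and put $x_{d+1}=0$. Choose $i$ maximizing $x_i-x_{i+1}$, and add to $A$ the variables corresponding to $x_1,\dots,x_i$.

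**END**

**Output:** $\mathrm{Truncate}_s(\mathrm{LS}_3(A))$.

**ALGORITHM 3. The estimator.**

**Input:** four disjoint samples of size $m=\lfloor n/4\rfloor$; the numbers $s,\kappa,K,\delta$.

**START**

1. If $n\ge C_0Ks\log(ep/\delta)$, obtain $b$ from Algorithm 2 on the first three samples, with $L'=\lceil C_1\log(ep/\delta)\rceil$. Otherwise set $b=0$.
2. Set $L=\lceil\log(4ep/(s\delta))\rceil$, and let $r$ be the largest integer with $10DL2^rN_\star\le m$. Put $N_i=2^{r-i}N_\star$, $L_r=2^rL$, and $L_i=L+i$ for $i<r$.
3. For $i=r,r-1,\dots,0$, replace $b$ by the output of Algorithm 1 started at $b$ with parameters $(L_i,N_i)$, on unused observations of sample 4.

**END**

**Output:** $\hat\beta=b$ and $\hat\phi=b/\|b\|_2$ (any unit vector if $b=0$).

The estimator takes polynomial time, since Algorithm 2 makes at most $s$ passes through its loop. It does not use $\sigma$, $\omega$, or $\|\beta\|_2$.

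### 3.1. Minimax Rate of Convergence

Our main result is the following.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose that $n\ge C_0Ks\log(ep/(s\delta))$. With probability at least $1-\delta$, the $s$-sparse output of Algorithm 3 satisfies*

$$\|\hat\beta-\beta\|_2\le C\left(\sigma\sqrt{\frac{s\log(ep/(s\delta))}{n}}+\omega\right)+\|\beta\|_2\,e^{-cn/(Ks)}\,\mathbf 1\{n<C_0Ks\log(ep/\delta)\}. \tag{7}$$

*If $\beta\neq0$, then $\|\hat\phi-\phi^\star\|_2$ is at most $2/\|\beta\|_2$ times the right-hand side.*

In particular, without noise, $O(Ks\log(ep/\delta))$ observations recover $\beta$ exactly. The theorem rests on two propositions, the first of which carries the main argument.

**PROPOSITION 1.** *Let Assumptions 1 and 2 hold. If $L\ge\log(ep/s)$, $N\ge N_\star$, and $b_0$ is a fixed $s$-sparse vector, then with probability at least $1-e^{-L}$ the output $b$ of Algorithm 1 satisfies*

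$$\|b-\beta\|_2\le e^{-L}\|b_0-\beta\|_2+D^3\big(\sigma\sqrt{s/N}+\omega\big).$$

Thus $O(Ks\log p)$ observations divide the initial error by a power of $p$. The batch methods cited above divide it by a constant.

**PROPOSITION 2.** *Let Assumptions 1 and 2 hold. If $L'=\lceil C_1\log(ep/\delta)\rceil$ and $m\ge C_2Ks\log(ep/\delta)$, then with probability at least $1-\delta/2$ the output $b$ of Algorithm 2 satisfies*

$$\|b-\beta\|_2\le Cs^{3/2}\delta^{-1/2}\big(\omega+\sigma/\sqrt K\big).$$

The rate of SVB follows in their asymptotic regime, without their tail and initialization hypotheses.

**COROLLARY 1.** *In model (1), let Assumptions 1 and 2 hold with $\kappa$, $K$, and $\sigma/\|\beta\|_2$ bounded. If $s/p\to0$ and $s\log(p/s)/n\to0$, then Algorithm 3 with $\delta=s/p$ satisfies $\|\hat\phi-\phi^\star\|_2=O_p\big((s\log(p/s)/n)^{1/2}\big)$.*

We turn to optimality. Let $\mathcal P$ be the set of laws satisfying (1) and (2) with $\Sigma_X=I$, $\max_jX_{1j}^2\le K$, and $\|\beta\|_2=1$. Let $\mathcal E_n(\delta)$ be the infimum of the numbers $x$ for which some estimator has $\mathbb P(\|\hat\phi-\phi^\star\|_2>x)\le\delta$ under every law in $\mathcal P$.

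**THEOREM 2.** *There is a universal $c>0$ such that, for $2\le s\le p/4$, $0<\delta\le1/16$, $K\ge1$, and $\sigma\ge0$:*

*(a) $\mathcal E_n(\delta)\ge c\min\big\{1,\ \sigma\sqrt{s\log(ep/(s\delta))/n}\big\}$;*

*(b) if $n\le cKs\log(ep/(s\delta))$, then $\mathcal E_n(\delta)\ge2^{-1/2}$;*

*(c) if $n\le cKs\log(ep/\delta)$, then $\mathcal E_n(\delta)\ge2^{-1/2}e^{-2n/(Ks)}$.*

Part (a) matches the first term of (7), and part (b) matches the hypothesis on $n$. Part (c) matches the last term and the sample size at which it disappears, up to the constants in the exponent and in the threshold.

### 3.2. Bounded Orthonormal Systems

Let $\psi_1,\dots,\psi_p$ be real orthonormal functions on a probability space, with $\psi_j^2\le K$. For a square-integrable function $y$, put $\theta_j=\langle y,\psi_j\rangle$. Let $\rho_s$ be the $L_2$ distance from $y$ to the combinations of at most $s$ of the $\psi_j$.

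**COROLLARY 2.** *From the values of $y$ at $n\ge CKs\log(ep/\delta)$ i.i.d. points, with $C$ universal, one can compute in polynomial time an $s$-sparse $\hat\beta$ and a vector $\hat\theta$ such that, with probability at least $1-\delta$,*

$$\Big\|y-\sum_j\hat\beta_j\psi_j\Big\|_{L_2}\le C\rho_s,\qquad \|\hat\theta-\theta\|_\infty\le\rho_s/\sqrt s .$$

On a finite abelian group of order $p$, the functions $\operatorname{Re}\chi+\operatorname{Im}\chi$, indexed by the characters $\chi$, form such a system with $K=2$. The real and imaginary parts of an $s$-term Fourier sum have at most $2s$ terms in this system. Each Fourier coefficient is a combination, with bounded weights, of four real coefficients.

Corollary 2 therefore gives the $l_\infty/l_2$ guarantee of Nakos et al. (2019) from $O(s\log p)$ samples, in every dimension and with no bound on the dynamic range. Their algorithm is faster than ours; the gain is in the number of samples.

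## 4. CONCLUSION

Under the moment condition (2), we have determined the minimax rate for the direction of a sparse regression parameter and the sample size needed to attain it. Both are achieved in polynomial time, even when the sample Gram matrix is singular on sparse vectors.

The results are theoretical. The numerical constants are very large, the dependence on $\kappa$ is not optimized, and we report no simulations. The estimator needs upper bounds on $s$, $\kappa$, and $K$. For sub-Gaussian designs with independent Gaussian noise, Slope adapts to $s$ and has a better dependence on $\delta$ (Bellec et al., 2018). Theorem 2(a) rules out the latter under (2) alone. We leave open adaptation to $s$ and a central limit theorem for $\hat\phi$.

## A. APPENDIX

### A.1. Statement and Proof of Lemma A1

**LEMMA A1.** *Fix $b$ and $u>0$, and write $g=g(b)$ and $\gamma_j=\lfloor4g_j^2/u^2\rfloor$. Suppose that $\varepsilon:=\big(32V(b)/(Nu^2)\big)^{1/2}\le1/6$. Then, for every $j$:*

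*(i) $\xi_j(u)\le\gamma_j+\zeta_j$ for a random variable $\zeta_j\ge0$ with $\mathbb E(e^{\zeta_j}-1)\le6\varepsilon$;*

*(ii) if $\gamma_j\le N$, then $\mathbb P\big(\xi_j(u)<g_j^2/(8u^2)-1/2\big)\le\varepsilon$.*

**Proof.** With $l$ blocks, each block average has mean $g_j$ and variance at most $2V(b)l/N$. By Chebyshev's inequality, it deviates from $g_j$ by $u\sqrt l/2$ or more with probability at most $\varepsilon^2/4$. If $m_{j,l}$ deviates that much from $|g_j|$, then at least $l/2$ block averages deviate that much from $g_j$. Hence

$$\mathbb P\Big(\big|m_{j,l}-|g_j|\big|\ge u\sqrt l/2\Big)\le2^l(\varepsilon^2/4)^{l/2}=\varepsilon^l. \tag{A.1}$$

For (i), let $\zeta_j=\xi_j(u)\mathbf 1\{\xi_j(u)>\gamma_j\}$. If $\zeta_j=l\ge1$, then $|g_j|<u\sqrt l/2$ and $m_{j,l}\ge u\sqrt l$. So (A.1) gives $\mathbb E(e^{\zeta_j}-1)\le\sum_{l\ge1}(e\varepsilon)^l\le6\varepsilon$.

For (ii), the event is empty if $g_j^2<4u^2$. Otherwise, let $l$ be the largest power of two not exceeding $g_j^2/(4u^2)$. Then $l\le\gamma_j\le N$ and $|g_j|\ge2u\sqrt l$. By (A.1), $\xi_j(u)\ge l>g_j^2/(8u^2)$ with probability at least $1-\varepsilon$. □

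### A.2. Proof of Proposition 1

Let $S=\operatorname{supp}(\beta)$, $R_t=R(b_t)$, and

$$R_\star=D^4\Big(\frac{2\sigma^2s}{N}+\omega^2\Big)+\frac{e^{-2L}\|b_0-\beta\|_2^2}{16\kappa},\qquad H_t=\frac1s\sum_{j\in S}(3L-\Lambda^t_j)_+ .$$

The sequence $H_t$ is nonincreasing and lies in $[0,3L]$. If $R_\star=0$, then $b_0=\beta$ and $Z_i(\beta)=0$ almost surely, so the output is $\beta$. Assume therefore that $R_\star>0$. Since $N\ge D^5Ks$ and $2\kappa\le D$, (5) gives

$$\frac{sV(b)}N+\omega^2\le\frac{R(b)+R_\star}{D^4}\qquad\text{for all }b. \tag{A.2}$$

*Step 1: The selected set is always small.* We have $F_0(0)\le pe^{-L}\le s$. Hence (6) gives $F_t(\Lambda^t)\le s+D^2sL$ for $t\le T$. As $t/D\le L$, a variable with $\Lambda_j^t\ge3L$ contributes at least $f(L)\ge L$ to this sum. Therefore $|A_t|\le(D^2+2)s$. The sets $A_t$ increase with $t$, and $A_{t+1}$ contains the support of $b_t$.

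In Steps 2 to 4 we condition on the rounds before $t$, and write $R=R_t$, $h=h(b_t)$, $g=g(b_t)$, and $A=A_{t+1}$.

*Step 2: The update.* Let $z=\bar Z(b_t)_A$. Since $\lambda_{\max}(\Sigma_X)\le1$,

$$R_{t+1}\le R-2\langle h,z\rangle+\|z\|_2^2=R-\|h_A\|_2^2+\|z-h_A\|_2^2 .$$

The second batch of the round is independent of $A$. Let $\mathbb E'$ denote expectation over that batch. By Step 1 and (A.2),

$$\mathbb E'\|z-h_A\|_2^2\le\frac{|A|V(b_t)}N+\|\nu_A\|_2^2\le(D^2+2)\frac{R+R_\star}{D^4}\le\frac{R+R_\star}D .$$

It follows that

$$\mathbb E'(R_{t+1}+R_\star)\le(1+1/D)(R+R_\star)-\|h_A\|_2^2. \tag{A.3}$$

*Step 3: The ideal scale respects the budget.* Call the round *bad* if $R>R_\star$. In a bad round, put $u^2=R/(64\kappa s)$. The right-hand side of (A.2) is then at most $2R/D^4$. With $\varepsilon$ as in Lemma A1, this yields

$$\omega^2\le\frac{su^2}{16},\qquad \varepsilon^2\le\frac{4096\kappa}{D^4}\le\frac4{D^3}\le\frac1{(14D)^2}. \tag{A.4}$$

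Only variables with $|g_j|\ge u/2$ have $\gamma_j\ne0$. Outside the $s$ largest entries of $\nu$, we have $|\nu_j|\le\omega/\sqrt s\le u/4$, so such a variable satisfies $g_j^2\le4h_j^2$. On those $s$ entries we use $g_j^2\le2h_j^2+2\nu_j^2$. Hence

$$\sum_j\gamma_j\le\frac4{u^2}(4R+2\omega^2)\le1024\kappa s+\frac s2\le Ds\le N. \tag{A.5}$$

Put $y_j=\Lambda_j^t-L-(t+1)/D$ and $w_j=f'(y_j)>0$. The function $f$ is increasing and 1-Lipschitz, and $f(y+\zeta)-f(y)=\log\big(1+f'(y)(e^\zeta-1)\big)$. Lemma A1(i) and (A.5) therefore give

$$F_{t+1}(\Lambda^t+\xi(u))\le Ds+\sum_jf(y_j)+\sum_jw_j(e^{\zeta_j}-1).$$

By convexity, $F_t(\Lambda^t)\ge\sum_jf(y_j)+D^{-1}\sum_jw_j$. So $\xi(u)$ satisfies (6) unless $\sum_jw_j(e^{\zeta_j}-1)>D^{-1}\sum_jw_j$. By Markov's inequality, that event has probability at most $6\varepsilon D\le3/7$. Outside it, $\xi^t\ge\xi(u)$ coordinatewise.

*Step 4: A bad round makes progress.* Let $I$ be the set of $j$ with $\xi_j(u)<g_j^2/(8u^2)-1/2$. Lemma A1(ii) applies by (A.5), and gives $\mathbb E\|h_I\|_2^2\le\varepsilon R$. Hence $\|h_I\|_2^2>R/(8\kappa)$ with probability at most $8\kappa\varepsilon\le1/14$. Together with Step 3, this shows that the event

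$$G=\{\xi^t\ge\xi(u)\}\cap\{\|h_I\|_2^2\le R/(8\kappa)\}$$

has probability at least $1/2$. It depends only on the first batch of the round.

The vector $\beta-b_t$ is supported on $A\cup S$. Thus $R=\langle h,\beta-b_t\rangle\le\|h_{A\cup S}\|_2\sqrt{\kappa R}$, that is,

$$\|h_A\|_2^2+\|h_{S\setminus A}\|_2^2\ge R/\kappa .$$

On $G$ there are two cases.

If $\|h_A\|_2^2\ge R/(2\kappa)$, then $\|h_A\|_2^2\ge(R+R_\star)/(4\kappa)$. The right-hand side of (A.3) is then at most $e^{1/D-1/(4\kappa)}(R+R_\star)$.

Otherwise, $S'=S\setminus(A\cup I)$ satisfies $\|h_{S'}\|_2^2\ge3R/(8\kappa)$. Every $j\in S'$ still has $\Lambda_j^{t+1}<3L$. Using $g_j^2\ge h_j^2/2-\nu_j^2$ and (A.4), we obtain

$$s(H_t-H_{t+1})\ge\sum_{j\in S'}\xi_j(u)\ge\frac{3R}{128\kappa u^2}-\frac{\omega^2}{8u^2}-\frac s2\ge\frac{3s}2-\frac s{128}-\frac s2\ge\frac s2 .$$

Let $M_t=(R_t+R_\star)e^{H_t}$. By (A.3), $\mathbb E'M_{t+1}\le e^{1/D}M_t$ in every round. In a bad round, both cases give $\mathbb E'M_{t+1}\le e^{1/D-1/(4\kappa)}M_t$ on $G$. Since $(1+e^{-1/(4\kappa)})/2\le e^{-1/(10\kappa)}$,

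$$\mathbb E(M_{t+1}\mid\text{rounds before }t)\le\exp\Big(\frac1D-\frac{\mathbf 1\{R_t>R_\star\}}{10\kappa}\Big)M_t. \tag{A.6}$$

*Step 5: Few rounds are bad.* Let $B_t$ count the bad rounds before $t$. By (A.6), $M_t\exp\big(B_t/(10\kappa)-t/D\big)$ is a supermartingale. Moreover, $M_T\ge R_\star$ and $M_0\le(R_0+R_\star)e^{3L}\le17\kappa e^{5L}R_\star$. Hence $\mathbb Ee^{B_T/(10\kappa)}\le17\kappa e^{6L}$, and

$$\mathbb P(B_T>T/4)\le17\kappa\,e^{6L-25\kappa L}\le e^{-L}.$$

*Step 6: The median.* Suppose that $B_T\le T/4$. For each $j$, at least $T/2$ of the iterates satisfy $|b_{t,j}-\beta_j|\ge|\bar b_j-\beta_j|$. At least $T/4$ of these have $R_t\le R_\star$. Summing over $j$ gives

$$\frac T4\|\bar b-\beta\|_2^2\le\sum_{t<T:\,R_t\le R_\star}\|b_t-\beta\|_2^2\le T\kappa R_\star .$$

By (4), the squared error of the output is at most $16\kappa R_\star$. The claim follows because $32\kappa\le D^2$. □

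### A.3. Statement and Proof of Lemma A2

Write $\tau=\omega+\sigma/\sqrt K$.

**LEMMA A2.** *Let $A$ be fixed with $|A|\le2s$, let $\alpha\in(0,1)$, and let $m\ge24\kappa^2Ks\log(4s/\alpha)$. With probability at least $1-\alpha$, least squares on $m$ observations satisfies*

$$\|\mathrm{LS}(A)-\beta\|_2\le C\alpha^{-1/2}(\|\beta_{A^c}\|_2+\tau).$$

**Proof.** The case $A=\emptyset$ is trivial. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $d\times d$ matrices $W_i$ with $\lambda_{\max}(W_i)\le1$ and $\|\sum_i\mathbb EW_i^2\|\le v$, it states that

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iW_i\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2/2}{v+x/3}\Big).$$

Take $W_i=(\Sigma_X-X_iX_i^\top)_{AA}$. By (2), $\mathbb EW_i^2\preceq\mathbb E\big[\|X_{iA}\|_2^2(X_iX_i^\top)_{AA}\big]\preceq2KsI$. With $x=m/(2\kappa)$, the sample Gram matrix $\hat\Sigma_{AA}$ has smallest eigenvalue at least $1/(2\kappa)$, except with probability at most $2s\,e^{-m/(24\kappa^2Ks)}\le\alpha/2$.

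On that event, $\mathrm{LS}(A)-\beta_A=\hat\Sigma_{AA}^{-1}\bar Z(\beta_A)_A$. By (5) and $m\ge Ks$,

$$\mathbb E\|\bar Z(\beta_A)_A\|_2^2\le2R(\beta_A)+4\omega^2+2sV(\beta_A)/m\le C(\|\beta_{A^c}\|_2+\tau)^2 .$$

Markov's inequality at level $\alpha/2$ completes the proof. □

### A.4. Proof of Proposition 2

Let $\mathcal A$ be the family of level sets $\{j:|\beta_j|>x\}$, $x\ge0$. It is deterministic, contains $\emptyset$, and has at most $s+1$ members. For $A\in\mathcal A$, write $a(A)=\|\beta_{A^c}\|_\infty$, so that $\|\beta_{A^c}\|_2\le\sqrt s\,a(A)$.

Put $\alpha=\delta/(16s)$. Choose $C_1\ge1$ so that $e^{-L'}\le\alpha$ and $Ce^{-L'}\sqrt{s/\alpha}\le1/(16s)$, where $C$ is the constant of Lemma A2. Then choose $C_2$ so that $m\ge2DL'N_\star$ and Lemma A2 applies.

For each $A\in\mathcal A$, apply Lemma A2 to sample 1. Conditionally on that sample, apply Proposition 1 to sample 2. By a union bound, with probability at least $1-2(s+1)\alpha\ge1-\delta/4$,

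$$\|\tilde b(A)-\beta\|_2\le\frac{a(A)}{16s}+2D^3\tau\qquad\text{for all }A\in\mathcal A. \tag{A.7}$$

Work on this event. Suppose that the current set $A$ belongs to $\mathcal A$ and that $a=a(A)>32D^3s\tau$. Then $|A|<s$, so the loop continues. By (A.7), every coordinate of $\tilde b(A)$ has error at most $\eta=a/(8s)$. Hence $x_1\ge7a/8$. Since $d\le s$, the largest gap satisfies

$$x_i-x_{i+1}\ge\frac{7a}{8s}>2\eta .$$

Put $x=x_{i+1}+\eta$. The added variables have $|\beta_j|\ge x_i-\eta>x$, and the variables left out have $|\beta_j|\le x$. The variables already in $A$ have $|\beta_j|>a>x$. The new set is therefore a strictly larger member of $\mathcal A$.

By induction, the loop reaches a set $A\in\mathcal A$ with $a(A)\le32D^3s\tau$. Later passes only add variables, at most $s$ at a time. The final set $\hat A$ thus satisfies $|\hat A|\le2s$ and $\|\beta_{\hat A^c}\|_2\le32D^3s^{3/2}\tau$. It is independent of sample 3. Lemma A2 at level $\delta/4$ and (4) give the result. □

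### A.5. Proofs of Theorem 1 and Corollary 1

For $C_0$ large, $r\ge0$. Step 3 of Algorithm 3 uses

$$2D\sum_{i=0}^rL_iN_i\le2D2^rN_\star\Big(L+\sum_{i\ge0}2^{-i}(L+i)\Big)\le10DL2^rN_\star\le m$$

observations, so it is well defined.

Apply Proposition 1 to each run, conditionally on the preceding ones. Since $L_i\ge L+i$, the total failure probability is at most $2e^{-L}\le\delta/2$. Let $b^{\rm in}$ be the vector from Step 1. The additive error of run $i$ is contracted by each of the $i$ later runs, so

$$\|\hat\beta-\beta\|_2\le e^{-2^rL}\|b^{\rm in}-\beta\|_2+D^3\sum_{i=0}^re^{-i}\Big(\sigma\sqrt{2^is/N_0}+\omega\Big).$$

By maximality of $r$, we have $N_0>m/(20DL)$ and $2^rL>m/(20DN_\star)\ge cn/(Ks)$. Therefore

$$\|\hat\beta-\beta\|_2\le e^{-cn/(Ks)}\|b^{\rm in}-\beta\|_2+C\big(\sigma\sqrt{sL/n}+\omega\big). \tag{A.8}$$

If $n<C_0Ks\log(ep/\delta)$, then $b^{\rm in}=0$ and (7) follows.

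Otherwise Proposition 2 applies, provided $C_0$ is large. Enlarging $C_0$ again, we find that with probability at least $1-\delta/2$ the first term of (A.8) is at most

$$Cs^{3/2}\delta^{-1/2}e^{-cn/(Ks)}\tau\le e^{-cn/(2Ks)}\tau\le\omega+C\sigma\sqrt{s/n}.$$

The last step uses $e^{-cx/2}\le Cx^{-1/2}$ with $x=n/(Ks)$. This proves (7). The statement on the direction follows from $\|\hat\phi-\phi^\star\|_2\le2\|\hat\beta-\beta\|_2/\|\beta\|_2$.

For Corollary 1, we have $\omega=0$, $\delta\to0$, and $\log(ep/(s\delta))\le2\log(ep/s)$. The hypothesis on $n$ in Theorem 1 thus holds eventually, and $e^{-cn/(Ks)}=O(\sqrt{s/n})$. □

### A.6. Proof of Theorem 2

Let $d\in(s/2,s]$ be a power of two, so that $d\ge2$, and let $M=\lfloor p/d\rfloor\ge4$. Let $\chi_1,\dots,\chi_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, and put $\chi_0=0$.

Draw $J\in\{0,\dots,d\}$ with $\mathbb P(J=a)=\pi:=1/(Kd)$ for each $a\ge1$. Independently, draw $\epsilon$ uniformly from $\{\pm1\}^M$. Set $X_1=\sqrt K\,\chi_J\otimes\epsilon$, and fill any remaining coordinates with independent random signs. Then $\Sigma_X=I$ and $X_{1j}^2\le K$.

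With $e_1,\dots,e_M$ the canonical basis, the vectors $v_{a,k}=d^{-1/2}\chi_a\otimes e_k$, $a\ge1$, are orthonormal and satisfy

$$X_1^\top v_{a,k}=\sqrt{Kd}\,\mathbf 1\{J=a\}\,\epsilon_k .$$

Every combination of them with a fixed $k$ is $d$-sparse. Since $\pi\le1/2$, we also have $(1-\pi)^n\ge e^{-2n\pi}\ge e^{-4n/(Ks)}$.

*Part (b).* Take $U=0$, and draw $\beta$ uniformly from the $2M$ vectors $\pm v_{1,k}$. An error below $2^{-1/2}$ identifies $\beta$.

Let $n_1$ count the observations with $J=1$. Given the design, the response vector takes at most $2^{n_1}$ values. Identification therefore succeeds with conditional probability at most $2^{n_1}/(2M)$. As $\mathbb E2^{n_1}\le e^{n\pi}$, the failure probability is at least

$$\max\Big\{1-\frac{e^{n\pi}}{2M},\ \frac12\mathbb P(n_1=0)\Big\}.$$

This exceeds $\delta$ if $n\pi\le\log M$ or if $2n\pi<\log(1/(2\delta))$. For a small universal $c'$, one of the two holds whenever $n\le c'Ks\log(ep/(s\delta))$.

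*Part (c).* Take $c\le\min\{c'/2,1/32\}$. If $\log s\le\log(ep/(s\delta))$, the preceding argument applies. Otherwise $s>64e$ and $n\le Ks(\log s)/16$.

Let $Q$ count the values $a\in\{1,\dots,d\}$ that $J$ never takes in the sample. Its mean is $\lambda=d(1-\pi)^n\ge s^{3/4}/2\ge8$. The indicators that define $Q$ are negatively correlated, so $\operatorname{Var}Q\le\lambda$. Chebyshev's inequality gives $\mathbb P(Q\ge\lambda/2)\ge1/2$.

Take $U=0$ and $\beta=d^{-1/2}\sum_a\pm v_{a,1}$, with independent uniform signs. Given the design, reversing the $Q$ unobserved signs preserves both the prior and the data, and moves $\beta$ by $2\sqrt{Q/d}$. The error is therefore at least $\sqrt{Q/d}$ with conditional probability at least $1/2$. With probability at least $1/4$, it is at least $\sqrt{\lambda/(2d)}\ge2^{-1/2}e^{-2n/(Ks)}$.

*Part (a).* Assume $\sigma>0$. Use the design above with $K$ replaced by $1$, and let $W$ be an independent standard normal variable. We use two classical inequalities (Tsybakov, 2009, Chapter 2):

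- A test between two laws at Kullback–Leibler divergence $\Delta$ has maximal error probability at least $e^{-\Delta}/4$.
- A test between $q$ laws, each within divergence $\Delta$ of a common law, has maximal error probability at least $1-(\Delta+\log2)/\log q$.

First take $U_1=\sigma\sqrt d\,\mathbf 1\{J=1\}W$, which satisfies (2), and $\beta_\pm=\sqrt{1-\alpha^2}\,v_{2,1}\pm\alpha v_{1,1}$. The two samples have divergence $2n\alpha^2/(d\sigma^2)$. Choose

$$\alpha^2=\min\big\{1,\ d\sigma^2\log(1/(8\delta))/(2n)\big\}.$$

Every test then errs with probability at least $2\delta$ under one of the two laws. Hence $\mathcal E_n(\delta)\ge\alpha\ge c\min\{1,\sigma\sqrt{s\log(1/\delta)/n}\}$.

Next take $U_1=\sigma W$. For $1\le k\le P/4$, there are at least $(P/k)^{0.233k}$ vectors in $\{0,1\}^P$ with $k$ ones and pairwise Hamming distances at least $k/2$ (Massart, 2007, Lemma 4.10). Apply this with $P=p-1$ and $k=s-1$, normalize, and add the opposite vectors. We obtain $q\ge4$ unit vectors $w$, separated by $2^{-1/2}$, with $\log q\ge cs\log(ep/s)$.

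The samples generated by $\beta=(\sqrt{1-\alpha^2},\alpha w)$ have divergence $n\alpha^2/(2\sigma^2)$ from the one with $w=0$. For $\alpha^2=\min\{1,\sigma^2\log q/(2n)\}$, every test has maximal error probability at least $1/4$. Thus $\mathcal E_n(\delta)\ge c\min\{1,\sigma\sqrt{s\log(ep/s)/n}\}$. The larger of the two bounds gives (a). □

### A.7. Proof of Corollary 2

Let $X_{ij}$ and $Y_i$ be the values of $\psi_j$ and $y$ at the $i$-th point, and take $\beta=\mathrm{Truncate}_s(\theta)$. Then $\mathbb EU_1^2=\rho_s^2$. Assumptions 1 and 2 hold with $\kappa=1$ and $\sigma^2=K\rho_s^2$, and Bessel's inequality gives $\omega\le\rho_s$.

Apply Theorem 1 to half of the sample, at level $\delta/2$. The indicator in (7) vanishes, so $\|\hat\beta-\beta\|_2\le C\rho_s$. The first claim follows from the triangle inequality.

Condition on a value of $\hat\beta$ that satisfies this bound. On the other half of the sample, $Z_{ij}(\hat\beta)$ has mean $\theta_j-\hat\beta_j$ and second moment at most $CK\rho_s^2$. Form $l=\lceil\log(2p/\delta)\rceil$ blocks, each of size a large constant multiple of $Ks$. By Chebyshev's inequality, a block average deviates from its mean by more than $\rho_s/\sqrt s$ with probability at most $1/(4e^2)$.

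Let $\hat\theta_j$ be $\hat\beta_j$ plus the median of these averages. As in (A.1), $\mathbb P(|\hat\theta_j-\theta_j|>\rho_s/\sqrt s)\le e^{-l}\le\delta/(2p)$. A union bound over $j$ completes the proof. □
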